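# Stabilized Mixing: The Per-Example Cost of Worst-Task Training with a Low-Regret Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data mixing trains one model on $k$ datasets and steers the sampling toward the tasks that lag behind. The convergence theorem of AutoMixAlign (Corrado et al., 2025) treats the optimizer as a black box with regret $C\sqrt T$, and each of its rounds reads a whole dataset of $n$ examples. We count individual example losses instead. For a general low-regret learner, the best bound we know of for reaching accuracy $\epsilon$ on the worst task is $\tilde O((C^2+k)/\epsilon^2)$. We improve its task-dependent term for every $n\ll\epsilon^{-2}$, without assuming convexity or smoothness. Our first sampler reads three losses per round and needs $\tilde O(C^2/\epsilon^2+k\sqrt n/\epsilon)$ in total. Our second needs $\tilde O(nC^2/\epsilon^2+k/\epsilon+k(n/\epsilon)^{2/3})$. Both use the regret guarantee only against the optimum. Under that hypothesis, we prove that the cost $1/\epsilon+(n/\epsilon)^{2/3}$ per task is optimal up to logarithms for black-box samplers.

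## 1 Introduction

A model trained on many tasks is often judged by its weakest one. Corrado et al. (2025) address this with AMA-S, in which a bandit algorithm picks tasks and a low-regret learner trains on them. Their main theorem states that $O(C^2/\epsilon^2+k\log k/\epsilon)$ rounds suffice to come within $\epsilon$ of the best worst-task loss. That statement needs a correction (Appendix A.5), but we compare against it as printed.

Each of those rounds uses an exact task loss, which costs $n$ example losses. Stochastic group DRO methods use one example per round, but the resulting noise raises the number of rounds to order $k/\epsilon^2$. Variance reduction can lower this cost when the loss and the update rule keep successive models close together. A black-box learner promises no such closeness. We therefore ask: *how many example losses does adaptive mixing need when all we know about the learner is its regret?*

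We show that the sampler can create the missing stability through its choice of training examples. We call this Stabilized Mixing (SM). Our contributions are:

1. A table-based sampler, SM-T, which replaces $k/\epsilon^2$ by $k\sqrt n/\epsilon$ and keeps the learner's term $C^2/\epsilon^2$.
2. A checkpoint-based sampler, SM-C, which lowers the task-dependent term to $k/\epsilon+k(n/\epsilon)^{2/3}$.
3. A lower bound that matches this last term up to logarithms for all $n\le\epsilon^{-2}$.

| Method | Assumption | Example losses, up to logarithms |
|---|---|---|
| AMA-S, as stated | low regret on tasks | $nC^2/\epsilon^2+kn/\epsilon$ |
| Stochastic group DRO | low regret on examples | $C^2/\epsilon^2+k/\epsilon^2$ |
| Carmon and Hausler (2022) | convex, Lipschitz, Euclidean | $1/\epsilon^2+kn/\epsilon^{2/3}$ |
| Yu et al. (2024) | convex, Lipschitz, smooth | $kn+k\sqrt n/\epsilon$ |
| **Theorem 3.1** | low regret on examples | $C^2/\epsilon^2+k\sqrt n/\epsilon$ |
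| **Theorem 3.2(a)** | low regret on examples | $nC^2/\epsilon^2+k/\epsilon+k(n/\epsilon)^{2/3}$ |
| **Theorem 3.2(b)** | low regret on tasks | $nC^2/\epsilon^2+k\sqrt n/\epsilon$ |
| **Theorem 3.3** (lower bound) | low regret against the optimum | $k/\epsilon+k(n/\epsilon)^{2/3}$ |

For instance, at $n=1/\epsilon$ the first four rows pay $\epsilon^{-2}$, $\epsilon^{-2}$, $\epsilon^{-5/3}$ and $\epsilon^{-3/2}$ per task. SM-C pays $\epsilon^{-4/3}$.

## 2 The Setup

There are $k$ disjoint datasets $\mathcal D_1,\dots,\mathcal D_k$ of $n$ examples each, a set of models $\Theta$, and a loss $\ell(\theta,z)\in[0,1]$. This loss may be a bounded clipped excess loss, as in AutoMixAlign. The loss of task $i$ is $L_i(\theta)=\frac1n\sum_{z\in\mathcal D_i}\ell(\theta,z)$.

A *mixture* $\mu$ is a finitely supported distribution on $\Theta$, and losses extend to mixtures by averaging. Define

$$F(\mu)=\max_{i\in[k]}L_i(\mu),\qquad v=\inf_\mu F(\mu)\le\inf_{\theta\in\Theta}\max_{i\in[k]}L_i(\theta).$$

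By compactness, the loss tables of some minimizing sequence of mixtures converge to a table $x^*\in[0,1]^{kn}$, which we call the *optimum*. For a vector $u$ indexed by one dataset, $\bar u$ and $\mathrm{Var}(u)$ denote its mean and variance over a uniform example. The restriction $x_i^*$ of $x^*$ to $\mathcal D_i$ satisfies $\bar x_i^*\le v$.

The $\theta$-player is told a horizon $m$. It holds a model and updates it whenever it is *fed* an example.

**Definition 2.1.** The $\theta$-player is *$C$-low-regret on examples* if, for every $s\le m$ and every sequence $z_1,\dots,z_s$, the models $\theta_t$ it holds just before receiving $z_t$ satisfy

$$\sum_{t\le s}\ell(\theta_t,z_t)\le\inf_{\theta\in\Theta}\sum_{t\le s}\ell(\theta,z_t)+C\sqrt m .$$

It is *$C$-low-regret on tasks* if it is fed task indices and the same inequality holds at $s=m$ with $L_{i_t}$ in place of $\ell(\cdot,z_t)$.

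The second notion is the one used by Corrado et al. Online gradient descent, which is their example, satisfies both for convex Lipschitz losses on a bounded convex set (Zinkevich, 2003). Because the guarantee holds for every sequence, the sampler may inspect $\theta_t$ before choosing $z_t$. From the first notion we use only the consequence

$$\sum_{t\le s}\bigl(\ell(\theta_t,z_t)-x^*_{z_t}\bigr)\le C\sqrt m\qquad\text{for all }s\le m\text{ and all }z_1,\dots,z_s.\tag{R}$$

Evaluating one example loss costs one unit, and so does feeding one example. Feeding a task costs $n$. We assume $C\ge1$, and $\tilde O$ hides powers of $\log(2kC/(\epsilon\delta))$, where $\delta$ is the failure probability. We write $\mathbf 1_z$ for a coordinate vector and $\Pi$ for Euclidean projection.

## 3 Stabilized Mixing (SM)

We first explain how a sampler can stabilize a black-box learner. We then give the two algorithms and state their guarantees.

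### 3.1 Deriving the Stabilizing Update

Let $u$ and $u'$ be the loss vectors on $\mathcal D_i$ of the current model and of an earlier one. If $\bar u'$ is known and $\mathrm{Var}(u-u')$ is small, then $\bar u$ is cheap to estimate. To keep this variance small, we favor examples whose loss has risen. Draw $z\in\mathcal D_i$ uniformly and feed it with probability

$$\phi_z=\tfrac14\bigl(2+(u_z-\bar u)-(u'_z-\bar u')\bigr)\in[0,1].\tag{1}$$

For any constant $c$, expanding the covariance of $u-u'$ and $u-x_i^*$ gives

$$\mathbb E_z\bigl[\phi_z(u_z-x^*_z+c)\bigr]=\frac{\bar u-\bar x^*_i+c}{2}+\frac{\mathrm{Var}(u-u')+\mathrm{Var}(u-x_i^*)-\mathrm{Var}(u'-x_i^*)}{8}.\tag{2}$$

Along a chain of checkpoints, the last two variances telescope. Large values of $\mathrm{Var}(u-u')$ therefore show up as regret, which (R) limits. SM-C uses (1) directly. SM-T applies the same idea with a table in place of the earlier checkpoint.

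### 3.2 Table Algorithm (SM-T)

Let $\mathcal K$ be the set of tables in $[-1,1]^{kn}$ that sum to zero on every dataset. Subtracting such a table from the example losses leaves every task loss unchanged.

**Algorithm 1 (SM-T).** Set $\Lambda=\log(4k/\delta)$, $\lambda=\min\{1,30\sqrt{\Lambda/n}\}$, $\gamma=\lambda/6$ and $m=T$. Initialize $w_i=1$ and $y=0$. In each round $t=1,\dots,T$, let $\alpha_t=w/\sum_iw_i$ and do the following.

1. Draw $z$ and $z'$ independently, each by choosing a task from $\alpha_t$ and then a uniform example of that task. Independently draw a uniform task $J$ and a uniform $z''\in\mathcal D_J$.
2. Writing $X(z)=\ell(\theta_t,z)-y_z$, compute
$$\Delta_t=\frac{X(z)-X(z')}3,\qquad H_t=\frac{X(z'')-X(z')}3 .$$
Both lie in $[-1,1]$.
3. Feed $z$ with probability $(1+\lambda\Delta_t)/2$. Otherwise feed $z'$.
4. Set $y\leftarrow\Pi_{\mathcal K}\bigl(y+\Delta_t(\mathbf 1_z-\mathbf 1_{z'})\bigr)$ and $w_J\leftarrow w_J/(1-\gamma H_t)$.

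### 3.3 Checkpoint Algorithm (SM-C)

SM-C tests whether a task's loss exceeds a moving level $\tau$. It does so at a random precision, so precise tests are rare. With $c_0$ a large absolute constant, its parameters are

$$\Lambda=c_0\log\frac{2kC}{\epsilon\delta},\quad m_0=\frac{C^2+\Lambda}{\epsilon^2},\quad m=\lceil5m_0\rceil,\quad T=\Bigl\lceil2m_0+\frac{k\Lambda}\epsilon\Bigr\rceil,\quad \nu=\frac{m_0}T\le\frac12 .$$

Let $\mathcal A$ be the set of precisions $a\in\{1,\frac12,\frac14,\dots\}$ with $a\ge\epsilon$. Put

$$A=|\mathcal A|,\qquad B=\lfloor\log_2T\rfloor+1,\qquad a_0=(\epsilon/n)^{1/3},\qquad\lambda_a=\min\{1,\epsilon/a^2\}.$$

**Trackers.** For each task $i$ and each $a\in\mathcal A$, a tracker answers requests for the current value of $L_i$ to within $a$. If $a\le a_0$, it computes $L_i$ exactly.

If $a>a_0$, let $u_s$ be the loss vector on $\mathcal D_i$ of the model at the tracker's $s$-th request, with $u_0=0$ and $\hat L_0=0$. Entries of $u_s$ are evaluated on demand from a stored checkpoint. If $2^h$ is the largest power of two dividing $s$, the tracker answers

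$$\hat L_s=\hat L_{s-2^h}+\mathrm{Mean}\bigl(u_s-u_{s-2^h},\ a/B\bigr).$$

Here $\mathrm{Mean}(u,b)$ is the routine of Lemma A.2, which estimates $\bar u$ to within $b$. Since $s$ has at most $B$ binary digits, the total error is at most $a$ when all calls succeed.

**Algorithm 2 (SM-C).** Initialize $w_i=1$ and $\tau_1=0$. In each round $t=1,\dots,T$, let $\theta_t$ be the current model, let $\alpha_t=w/\sum_iw_i$, and do the following.

1. *Monitor.* Draw a uniform task $J$ and a uniform $U\in(0,1]$. For each $a\in\mathcal A$ with $a\ge U$, in decreasing order, request an estimate $\hat L$ from tracker $(J,a)$.
   - If $\hat L<\tau_t-a$, stop monitoring.
   - If $\hat L>\tau_t+2a$, raise an *alarm*, double $w_J$, and stop monitoring.
2. *Train.* Take a task step with probability $\nu$, a stabilizing step with probability $\nu$, and no step otherwise.
   - *Task step.* Draw $I\sim\alpha_t$ and compute $L_I(\theta_t)$ exactly. If it exceeds $\tau_t$, feed a uniform example of $\mathcal D_I$.
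   - *Stabilizing step.* Draw $(a,h)$ uniformly from $\mathcal A\times\{0,\dots,B-1\}$. The pair is *active* if $a>a_0$ and tracker $(J,a)$ received a request this round whose index $s$ is divisible by $2^h$. If so, compute $u=u_s$ and $u'=u_{s-2^h}$ in full, draw a uniform $z\in\mathcal D_J$, and feed it with probability $\lambda_a\phi_z$.
3. *Move the level.* Let $f_t\in\{0,1\}$ indicate whether an example was fed, and set
$$\tau_{t+1}=\Pi_{[0,1]}\bigl(\tau_t+(f_t-\nu/72)/\sqrt m\bigr).$$

The $\theta$-player ignores any example beyond its horizon.

### 3.4 Theoretical Analysis

Both algorithms output the uniform mixture $\hat\mu$ of $\theta_1,\dots,\theta_T$. Thus $F(\hat\mu)=\max_i\frac1T\sum_tL_i(\theta_t)$ is the quantity bounded by Corrado et al. If $\Theta$ and the task losses are convex, Jensen's inequality gives the same guarantees for the single averaged model. All proofs are in Appendix A.

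**Theorem 3.1.** *Suppose the $\theta$-player satisfies (R), and let $\delta\in(0,1)$. With probability at least $1-\delta$, SM-T satisfies*

$$F(\hat\mu)\le v+\frac{C+6\sqrt{\log(2/\delta)}}{\sqrt T}+\frac{54k\log(4k/\delta)+4k\sqrt{n\log(4k/\delta)}}{T}.$$

The number of tasks appears only in the $1/T$ term, although each round reads just three example losses. The next theorem lowers the cost per task further, at the price of a full pass over a dataset in each training step.

**Theorem 3.2.** *Let $\epsilon,\delta\in(0,1)$.*

*(a) Suppose the $\theta$-player satisfies (R). Run SM-C with $\epsilon$ divided by a suitable absolute constant. With probability at least $1-\delta$, we have $F(\hat\mu)\le v+\epsilon$ and the total cost is*

$$\tilde O\Bigl(\frac{nC^2}{\epsilon^2}+\frac k\epsilon+k\Bigl(\frac n\epsilon\Bigr)^{2/3}\Bigr).$$

*(b) If the $\theta$-player is instead $C$-low-regret on tasks, a variant of SM-C has the same guarantee at cost $\tilde O(nC^2/\epsilon^2+k\sqrt n/\epsilon)$.*

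Part (b) keeps the hypothesis of Corrado et al. and saves a factor of $\sqrt n$, up to logarithms, in the task-dependent cost of their stated bound.

For the lower bound, a *black-box sampler* is any randomized procedure that chooses a horizon and starts the $\theta$-player once. It then feeds examples and evaluates example losses of any checkpoints produced so far, and it has no other access to the models. It outputs an arbitrary mixture of these checkpoints.

**Theorem 3.3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $k\ge2$, $\epsilon\le\epsilon_0$ and $n\le\epsilon^{-2}$. Consider a black-box sampler whose cost is at most*

$$c\Bigl(\frac k\epsilon+\frac{k(n/\epsilon)^{2/3}}{\log(k/\epsilon)}\Bigr).$$

*There is an instance with linear losses, and a deterministic $\theta$-player satisfying (R) with $C=1$, on which the sampler's output $\mu$ has $F(\mu)>v+\epsilon$ with probability at least $1/2$.*

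Hence, for $n\le\epsilon^{-2}$ and $k\ge nC^2/\epsilon$, the optimal black-box cost under (R) is $\tilde\Theta\bigl(k/\epsilon+k(n/\epsilon)^{2/3}\bigr)$. In this range of $k$, datasets of up to $\epsilon^{-1/2}$ examples cost essentially no more than datasets of one. At $n=\epsilon^{-2}$ the cost reaches the stochastic rate $k/\epsilon^2$.

## 4 Related Work

**Reductions to Online Learning.** Shalev-Shwartz and Wexler (2016) minimize the maximum of $k$ losses with a mistake-bounded learner, paying an additive $O(k\log(k/\delta)/\epsilon)$ rounds in the realizable case. Corrado et al. (2025) adapt their argument. The analysis of Corrado, Huang and Hanna (2026) observes all $k$ task values in every round.

**Stochastic Group DRO.** Haghtalab et al. (2022), Soma et al. (2022) and Zhang et al. (2023) obtain bounds of order $(C^2+k)/\epsilon^2$ up to logarithms. Soma et al. also prove that $k/\epsilon^2$ is necessary with independent samples. Our samplers avoid that lower bound by revisiting the same examples.

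**Empirical Group DRO.** The closest rates are those of Carmon and Hausler (2022) and Yu et al. (2024), who design the model updates for convex losses. Theorem 3.1 recovers the term $k\sqrt{n\log k}/\epsilon$ of Yu et al. without smoothness or convexity. The cost per task in Theorem 3.2(a) is below that of Yu et al. for $1\ll n\ll\epsilon^{-2}$. It is below that of Carmon and Hausler for $n\gg\epsilon^{-1/3}$; for smaller $n$, their bound is better in their setting.

**Techniques.** Several ingredients come from earlier work.

- Choosing between two draws to cancel a variance term is due to Bhaskara et al. (2023).
- The table is a control variate in the style of SAGA (Defazio et al., 2014), and the optimistic weight update follows the idea of EXP3.P (Auer et al., 2002).
- SM-C uses random precisions (Andoni et al., 2011), dyadic partial sums (Dwork et al., 2010), two-phase mean estimation (Dagum et al., 2000), weight doubling (Clarkson, 1995), and the auxiliary level of Rockafellar and Uryasev (2000).
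- The lower bound follows Carmon et al. (2021) in hiding one relevant task per stage.

To our knowledge, using the learner's regret to enforce variance reduction is new, as are the resulting bounds in $n$.

## 5 Conclusion

A sampler that favors examples whose loss has risen can make a low-regret learner stable enough for variance reduction. This lowers the cost per task of adaptive mixing from $\epsilon^{-2}$ to $1/\epsilon+(n/\epsilon)^{2/3}$ for $n\le\epsilon^{-2}$. Under (R), no black-box sampler does better by more than logarithmic factors.

## 6 Limitations

**Range of the improvement.** The results concern empirical task losses, and they do not improve on $k/\epsilon^2$ when $n\ge\epsilon^{-2}$. We do not know whether the first term of Theorem 3.1 can be combined with the task-dependent term of Theorem 3.2(a).

**Scope of the lower bound.** Theorem 3.3 concerns samplers that must work under (R). It does not rule out gains from restarts, from evaluating averaged parameters, or from regret against every model in $\Theta$.

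**Practical overhead.** SM-C stores $\tilde O(k)$ checkpoints, and we count loss evaluations and updates but not arithmetic. We report no experiments.

## Appendix A. Theory

Throughout, $\mathbb E_t$ denotes expectation given the history before round $t$.

### A.1 Lemmas

**Lemma A.1.** *Let $Z_1,\dots,Z_T\in[0,1]$ be adapted. Each of the following holds with probability at least $1-e^{-\Lambda}$:*

$$\sum_tZ_t\le2\sum_t\mathbb E_tZ_t+\Lambda,\qquad\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2\Lambda .$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So $\exp\sum_t(Z_t-2\mathbb E_tZ_t)$ and $\exp\sum_t(\frac12\mathbb E_tZ_t-Z_t)$ have expectation at most 1. Apply Markov's inequality. ∎

**Lemma A.2.** *Let $u\in[-1,1]^n$, $b\in(0,1]$ and $\Lambda\ge1$. There is a routine $\mathrm{Mean}(u,b)$ that, with probability at least $1-4e^{-\Lambda}$, estimates $\bar u$ to within $b$ and reads $O\bigl(\Lambda(\mathrm{Var}(u)/b^2+1/b)\bigr)$ entries.*

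*Proof.* Write $V=\mathrm{Var}(u)$. Let $\hat V$ be the average of $(u_z-u_{z'})^2/4$ over $\lceil\Lambda/b\rceil$ independent uniform pairs. Each term lies in $[0,1]$ and has mean $V/2$. By Lemma A.1, except with probability $2e^{-\Lambda}$, we have $V\le4\hat V+4b$ and $\hat V\le V+b$.

Return the average of $N=\lceil10\Lambda(\hat V+b)/b^2\rceil$ fresh uniform entries. By Bernstein's inequality, its error exceeds $b$ with probability at most $2\exp(-Nb^2/(2V+4b/3))\le2e^{-\Lambda}$. ∎

### A.2 Proof of Theorem 3.1

Let $g_t=\sum_i\alpha_{t,i}L_i(\theta_t)$ and $V_t=\mathbb E_t\Delta_t^2$. A superscript $+$ marks a value after the round.

**Step 1: The task weights.** The table sums to zero on each dataset, so $\mathbb E_t[H_t\mid J=j]=(L_j(\theta_t)-g_t)/3$. Hence

$$\mathbb E_t\frac{w_j}{w_j^+}=1-\frac\gamma{3k}\bigl(L_j(\theta_t)-g_t\bigr)\le\exp\Bigl(-\frac\gamma{3k}\bigl(L_j(\theta_t)-g_t\bigr)\Bigr).$$

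Let $W=\sum_iw_i$. Since $(1-x)^{-1}\le1+x+2x^2$ for $x\le1/2$, we have $W^+/W\le1+\alpha_{t,J}(\gamma H_t+2\gamma^2H_t^2)$. For every function $f$,

$$\mathbb E_t[\alpha_{t,J}f(H_t)]=\tfrac1k\mathbb E_tf(\Delta_t),$$

and $\mathbb E_t\Delta_t=0$ by symmetry. Therefore $\mathbb E_t[W^+/W]\le\exp(2\gamma^2V_t/k)$.

Apply Markov's inequality to the resulting $k+1$ supermartingales. Except with probability $(k+1)e^{-\Lambda}\le\delta/2$, the final weights satisfy, for all $j$,

$$\frac\gamma{3k}\sum_t\bigl(L_j(\theta_t)-g_t\bigr)\le\log w_j+\Lambda,\qquad\log W\le\log k+\frac{2\gamma^2}k\sum_tV_t+\Lambda .$$

Using $w_j\le W$, $\log k\le\Lambda$ and $\gamma=\lambda/6$, we obtain

$$\max_j\sum_t\bigl(L_j(\theta_t)-g_t\bigr)\le\frac{54k\Lambda}\lambda+\lambda\sum_tV_t.\tag{3}$$

**Step 2: The table.** Define $y^*_z=x^*_z-\bar x_i^*$ for $z\in\mathcal D_i$. Then $y^*\in\mathcal K$ and $\|y^*\|_2^2\le kn/4$. In round $t$, put $d=y^*-y$ and $G_t=\Delta_t^2-\Delta_t(d_z-d_{z'})$. Projection onto $\mathcal K$ does not increase the distance to $y^*$, so $\|d^+\|_2^2\le\|d\|_2^2+2G_t$. Summing gives $\sum_tG_t\ge-kn/8$.

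**Step 3: The learner.** Let $r(z)=\ell(\theta_t,z)-y^*_z-v$. Since $\bar x_i^*\le v$, we have $r(z)\le\ell(\theta_t,z)-x^*_z$. Also $r(z)-r(z')=3\Delta_t-(d_z-d_{z'})$. Given the draws, the fed example $z_t$ therefore has expected value of $r$ equal to

$$\frac{r(z)+r(z')}2+\frac{\lambda\Delta_t}2\bigl(r(z)-r(z')\bigr)=\frac{r(z)+r(z')}2+\lambda\Delta_t^2+\frac\lambda2G_t .$$

So $Z_t=r(z_t)-\lambda G_t/2$ satisfies $\mathbb E_tZ_t=g_t-v+\lambda V_t$. By (R) and Step 2, $\sum_tZ_t\le C\sqrt T+\lambda kn/16$.

As $r\in[-2,1]$ and $|G_t|\le5$, each $Z_t$ lies in an interval of length 8. By the Azuma–Hoeffding inequality, except with probability $\delta/2$,

$$\sum_t(g_t-v)+\lambda\sum_tV_t\le C\sqrt T+\frac{\lambda kn}{16}+6\sqrt{T\log(2/\delta)}.\tag{4}$$

**Step 4: Combining the bounds.** When we add (3) and (4), the terms $\lambda\sum_tV_t$ cancel. The choice of $\lambda$ gives $54k\Lambda/\lambda+\lambda kn/16\le54k\Lambda+4k\sqrt{n\Lambda}$. Dividing by $T$ proves the theorem. ∎

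### A.3 Proof of Theorem 3.2

We prove the cost bound and $F(\hat\mu)\le v+O(\epsilon)$ with an absolute constant. Rescaling $\epsilon$ then gives part (a). Note that $k\Lambda\le\epsilon T$.

We work on the event that all calls to $\mathrm{Mean}$ succeed and all concentration inequalities below hold. There are at most $AT$ calls and $k+A+4$ further inequalities. For large $c_0$, the total failure probability $(4AT+k+A+4)e^{-\Lambda}$ is at most $\delta$. The inequalities are applied to variables defined on the whole probability space, so no conditioning on success is involved.

**Step 1: The monitor.** Let $e_{t,j}=\max\{L_j(\theta_t)-\tau_t,0\}$. We record three facts.

- *A request at precision $a$ implies $U\le a$ and $L_J(\theta_t)\ge\tau_t-4a$.* This is trivial for $a=1$. Otherwise the estimate at precision $2a$ was at least $\tau_t-2a$.
- *An alarm implies $U<e_{t,J}$.* An alarm at precision $a$ gives $L_J(\theta_t)>\tau_t+a$, and $a\ge U$.
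- *If $e_{t,J}\ge6\max\{U,\epsilon\}$, there is an alarm.* No estimate falls below $\tau_t-a$. The smallest $a\in\mathcal A$ with $a\ge U$ satisfies $3a<e_{t,J}$, so the alarm occurs at that precision or earlier.

**Step 2: The task weights.** Let $N_j$ be the number of alarms on task $j$, and let $\mathcal E=\sum_t\sum_j\alpha_{t,j}e_{t,j}$. The indicator of the event $\{J=j,\ 6\max\{U,\epsilon\}\le e_{t,j}\}$ has conditional mean at least $(e_{t,j}-6\epsilon)/(6k)$. By Step 1 and Lemma A.1,

$$\sum_te_{t,j}\le6\epsilon T+12k(N_j+\Lambda).$$

An alarm multiplies $\sum_iw_i$ by $1+\alpha_{t,J}$. Again by Step 1 and Lemma A.1,

$$N_j\log2\le\log k+\sum_t\alpha_{t,J}\mathbf 1\{U<e_{t,J}\}\le\log k+\frac{2\mathcal E}k+\Lambda .$$

Since $24/\log2<36$ and $L_j(\theta_t)\le\tau_t+e_{t,j}$, these two bounds give

$$T\bigl(F(\hat\mu)-v\bigr)\le\sum_t(\tau_t-v)+36\,\mathcal E+O(\epsilon T).\tag{5}$$

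**Step 3: The learner and the level.** By Lemma A.1 there are at most $4m_0+\Lambda\le m$ training steps, so (R) covers every fed example. Define

$$G_t=\ell(\theta_t,z)-x^*_z+v-\tau_t$$

if $z$ is fed in round $t$, and $G_t=0$ otherwise. Then (R) reads $\sum_tG_t+\sum_tf_t(\tau_t-v)\le C\sqrt m$.

Write $\kappa=\nu/72$. Expanding $(\tau_{t+1}-v)^2\le(\tau_t-v+(f_t-\kappa)/\sqrt m)^2$ and summing gives

$$\sum_t(\kappa-f_t)(\tau_t-v)\le\frac{\sqrt m}2+\frac1{2\sqrt m}\sum_t(f_t-\kappa)^2\le2\sqrt m .$$

Adding the two inequalities yields $\kappa\sum_t(\tau_t-v)+\sum_tG_t\le(C+2)\sqrt m=O(\epsilon m_0)$.

Let $\bar G_t$ be the expectation of $G_t$ given everything up to the end of the monitoring in round $t$. We have $|G_t|\le2$, and the conditional second moment of $G_t$ is at most $8\nu$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the variable $\exp\sum_t\bigl(\frac\epsilon2(\bar G_t-G_t)-2\epsilon^2\nu\bigr)$ has expectation at most 1. So, except with probability $e^{-\Lambda}$,

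$$\sum_t(\bar G_t-G_t)\le4\epsilon m_0+2\Lambda/\epsilon\le6\epsilon m_0 .$$

Since $m_0=\nu T$, we conclude that

$$\sum_t(\tau_t-v)+\frac{72}\nu\sum_t\bar G_t\le O(\epsilon T).\tag{6}$$

**Step 4: The gain from training.** Because $\bar x_i^*\le v$, the task step contributes at least $\nu\sum_j\alpha_{t,j}e_{t,j}$ to $\bar G_t$. For an active pair $(a,h)$, apply (2) with $c=v-\tau_t$. Step 1 gives $\bar u-\bar x_J^*+c\ge-4a$, so the pair contributes at least

$$\frac{\nu\lambda_a}{AB}\Bigl(-2a+\frac{\mathrm{Var}(u-u')+\mathrm{Var}(u-x_J^*)-\mathrm{Var}(u'-x_J^*)}8\Bigr).$$

We sum the three parts of this expression over all rounds and active pairs.

- Let $S$ be the sum of the terms $\lambda_a\mathrm{Var}(u-u')$. These terms contribute $\nu S/(8AB)$.
- For fixed $(i,a,h)$, the successive pairs $(u,u')$ are $(u_{j2^h},u_{(j-1)2^h})$ for $j=1,2,\dots$. The last two variances telescope to at least $-\mathrm{Var}(x_i^*)\ge-1/4$. Over at most $kAB$ triples, they contribute at least $-\nu k/32$.
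- In round $t$, the terms $-2a$ contribute at least $-2\nu Z_t$, where $Z_t=\frac1A\sum_a\lambda_aa\,\mathbf 1\{U\le a\}\in[0,1]$. Since $\mathbb E_tZ_t=\frac1A\sum_a\lambda_aa^2\le\epsilon$, Lemma A.1 gives $\sum_tZ_t\le3\epsilon T$.

Substituting into (6) gives $\sum_t(\tau_t-v)+72\,\mathcal E+9S/(AB)\le O(\epsilon T)$. Together with (5), this shows

$$T\bigl(F(\hat\mu)-v\bigr)+36\,\mathcal E+\frac{9S}{AB}\le O(\epsilon T).$$

All three terms on the left are nonnegative. Hence $F(\hat\mu)\le v+O(\epsilon)$ and $S=O(AB\epsilon T)$.

**Step 5: The cost.** Training costs $O(nm)$. By Lemma A.1, precision $a$ is requested at most $2aT+\Lambda\le3aT$ times. The exact trackers therefore cost at most $\sum_{a\le a_0}3naT\le6na_0T$.

By Lemma A.2, a request to any other tracker costs

$$O\Bigl(\Lambda B^2\,\frac{\mathrm{Var}(u_s-u_{s-2^h})}{a^2}+\frac{\Lambda B}a\Bigr).$$

The second terms sum to $\tilde O(T)$. Each variance in the first terms appears in $S$ with weight $\lambda_a$, and $1/(\lambda_aa^2)\le a_0^{-2}+1/\epsilon$. So the first terms sum to $\tilde O\bigl(\epsilon T(a_0^{-2}+1/\epsilon)\bigr)$.

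As $na_0=\epsilon a_0^{-2}=(\epsilon n^2)^{1/3}\le n$, the total cost is

$$\tilde O\Bigl(nm+T\bigl(1+(\epsilon n^2)^{1/3}\bigr)\Bigr)=\tilde O\Bigl(\frac{nC^2}{\epsilon^2}+\frac k\epsilon+k\Bigl(\frac n\epsilon\Bigr)^{2/3}\Bigr).$$

**Step 6: Part (b).** Make three changes to SM-C. Stabilizing steps do nothing, and a task step feeds the task $I$ in place of one of its examples. Each tracker averages $\lceil\Lambda/a^2\rceil$ uniform example losses, or computes the task loss exactly if that is cheaper. By Hoeffding's inequality, each answer is accurate to within $a$ except with probability $2e^{-2\Lambda}$.

Extend any sequence of $s\le m$ fed tasks to length $m$ by always choosing a worst task of the current model. Each added loss is at least $v$, while $\inf_\theta\sum_{t\le m}L_{i_t}(\theta)\le mv$. Hence

$$\sum_{t\le s}\bigl(L_{i_t}(\theta_t)-v\bigr)\le C\sqrt m .$$

This replaces (R), and Steps 1–4 apply with $G_t=f_t(L_I(\theta_t)-\tau_t)$ and $S=0$. Training costs $O(nm)$, and monitoring costs at most $\sum_a3aT\min\{n,\lceil\Lambda/a^2\rceil\}=\tilde O(T\sqrt n)$. ∎

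### A.4 Proof of Theorem 3.3

We construct a random instance on which every deterministic sampler within the budget fails with probability at least $1/2$. Averaging over the sampler's coins then gives the theorem.

**Step 1: Parameters.** Let $\Gamma=c_1\log(k/\epsilon)$ for a large absolute constant $c_1$. We use whichever of the following settings has the larger product $qM$:

$$\text{(I)}\quad q=1,\quad M=\Bigl\lfloor\frac1{32\epsilon}\Bigr\rfloor,\quad\sigma=0;$$

$$\text{(II)}\quad q=\Bigl\lceil\frac n{2^{12}\Gamma}\Bigr\rceil,\quad M=\bigl\lceil(n\epsilon^2)^{-1/3}\bigr\rceil,\quad\sigma^2=\frac1{\Gamma M}.$$

For small $c$, the sampler makes at most $Q=(k-1)qM/32$ operations. Put $\rho=4M\epsilon$. In setting (II) we have $M\le2(n\epsilon^2)^{-1/3}$, because $n\epsilon^2\le1$. For small $\epsilon_0$, both settings therefore satisfy

$$\rho\le\frac18,\qquad Mq\rho\le\frac1{8\epsilon}.\tag{7}$$

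Setting (II) also satisfies $q-1\le n/2$ and $(q-1)\rho^2/\sigma^2\le nM^3\epsilon^2/256\le1/32$.

**Step 2: The instance.** A model is identified with its loss table. Task 1 has loss $1/2$ on every example, so feeding it causes no regret, and the player ignores such feeds. The rest of the construction concerns tasks $2,\dots,k$.

Draw independent uniform *hidden tasks* $i_1,\dots,i_M\in\{2,\dots,k\}$ and independent tables $\xi^1,\dots,\xi^M$. On each dataset, $\xi^l$ consists of $n$ independent $N(0,\sigma^2)$ variables minus their average. Put

$$S^l=\sum_{j\le l}\xi^j,\qquad x^*=\tfrac12+S^M .$$

Let $\mathcal K'$ be the set of tables with entries in $[-\frac1{16},\frac1{16}]$ that sum to zero on each dataset. The *ideal player* keeps a table $\zeta$, initially zero, and sets $\zeta\leftarrow\Pi_{\mathcal K'}(\zeta-\epsilon\mathbf 1_z)$ when fed $z$. It passes through stages $l=1,\dots,M$. With $\beta_l=2-l/M$, its loss in stage $l$ on an example $z\in\mathcal D_i$ is

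$$\tfrac12-2\epsilon+S^l_z+\beta_l\zeta_z+\rho\,\mathbf 1\{i=i_l\}.\tag{8}$$

Stage $l$ ends once $q$ feeds from $\mathcal D_{i_l}$ have occurred in it. After stage $M$, the player outputs $x^*$.

The *actual player* depends on the horizon $m$.

- If $m<1/(4\epsilon^2)$, it always outputs $x^*+2\epsilon$. Its regret is at most $2\epsilon m\le\sqrt m$.
- Otherwise it follows the ideal player, but switches to $x^*$ permanently once its regret against $x^*$ exceeds $\sqrt m-1$. This threshold is at least $1/(4\epsilon)$.

Let $\mathcal G$ be the event that $|S^l_z|\le1/32$ for all $l$ and $z$. Each $S_z^l$ has variance at most $1/\Gamma$, so $\Pr(\mathcal G^c)\le2Mkn\,e^{-\Gamma/2048}\le1/12$. Off $\mathcal G$ we use any valid instance.

On $\mathcal G$ all these tables lie in $[0,1]^{kn}$. We let $\Theta$ be their convex hull, with $\ell(\theta,z)=\theta_z$. Task 1 shows that $v=1/2=F(x^*)$, and the actual player satisfies (R) with $C=1$ on every sequence.

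If $m<1/(4\epsilon^2)$, every output has value $v+2\epsilon$, so assume otherwise. Steps 3 and 4 analyze the sampler against the ideal player, without conditioning on $\mathcal G$. For this purpose we extend the sampler to answers outside $[0,1]$ in any way that respects its budget.

**Step 3: The ideal player has small regret.** Suppose $\mathcal G$ holds and $z$ is fed in stage $l$. Put $d=S^M-S^l$, so that $d/\beta_l\in\mathcal K'$. Apart from the hidden-task term, the regret of this feed is

$$(\beta_l\zeta-d)_z-2\epsilon\le(\beta_l\zeta^+-d)_z,$$

because $\|\zeta^+-\zeta\|_2\le\epsilon$. Define $\psi_j(\zeta)=\langle\xi^j,\zeta\rangle-\|\zeta\|_2^2/(2M)$. The optimality condition of the projection, tested at $d/\beta_l$, gives

$$\begin{aligned}\epsilon(\beta_l\zeta^+-d)_z&\le\langle\zeta-\zeta^+,\beta_l\zeta^+-d\rangle\\&\le\frac{\beta_l}2\bigl(\|\zeta\|_2^2-\|\zeta^+\|_2^2\bigr)+\langle\zeta^+-\zeta,d\rangle\\&=\frac12\bigl(\|\zeta\|_2^2-\|\zeta^+\|_2^2\bigr)+\sum_{j>l}\bigl(\psi_j(\zeta^+)-\psi_j(\zeta)\bigr).\end{aligned}$$

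Fix $t\le Q$. Let $\zeta^{[j]}$ be the value of $\zeta$ after those of the first $t$ feeds that precede stage $j$. By telescoping, the regret of the first $t$ feeds is at most

$$\frac1\epsilon\sum_{j=1}^M\psi_j(\zeta^{[j]})+Mq\rho .$$

The table $\zeta^{[j]}$ is determined by the hidden tasks and $\xi^1,\dots,\xi^{j-1}$. Given these, $\langle\xi^j,\zeta^{[j]}\rangle$ is a centered Gaussian with variance $\sigma^2\|\zeta^{[j]}\|_2^2$. Since $\sigma^2\le1/(\Gamma M)$, it follows that $\mathbb E\exp\bigl(\Gamma\sum_j\psi_j(\zeta^{[j]})\bigr)\le1$.

So the sum exceeds $1/8$ with probability at most $e^{-\Gamma/8}$, and a union bound over $t\le Q$ costs at most $1/12$. On $\mathcal G$ and outside this exceptional event, (7) shows that the regret never exceeds $1/(4\epsilon)$. The actual and ideal players then coincide.

**Step 4: Stages are expensive.** Call a stage *short* if it ends within $(k-1)q/8$ operations. An operation *touches* task $i$ if it feeds or evaluates an example of $\mathcal D_i$. Condition on all hidden tasks and increments of the stages before $l$, and suppose stage $l$ is reached.

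Let $E_i$ be the event that task $i$ is touched $q$ times within the first $(k-1)q/8$ operations of the stage. A short stage implies $E_{i_l}$. Let $P_i$ be the law of the interaction given $i_l=i$. Let $P_0$ be its law when the stage has no hidden task and never ends. Counting operations gives $\sum_{i\ge2}P_0(E_i)\le(k-1)/8$.

Before the $q$-th touch of task $i$, the stage cannot end under $P_i$. Until then, $P_i$ and $P_0$ differ only through at most $q-1$ revealed entries of $\xi^l$ on $\mathcal D_i$, which are shifted by $\rho$ under $P_i$. If $q=1$, this gives $P_i(E_i)=P_0(E_i)$.

Otherwise put $q'=q-1$. By exchangeability, adaptively revealed distinct entries have the same law as the first $q'$ entries. These are Gaussian with covariance $\sigma^2(I-\mathbf 1\mathbf 1^\top/n)$. The Kullback–Leibler divergence between the shifted and unshifted laws is

$$\frac{\rho^2q'}{2\sigma^2(1-q'/n)}\le\frac{\rho^2q'}{\sigma^2}\le\frac1{32}.$$

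Pinsker's inequality gives $P_i(E_i)\le P_0(E_i)+1/8$. Averaging over $i$ shows that each stage is short with probability at most $1/4$.

Finishing all $M$ stages within $Q$ operations requires at least $3M/4$ short stages. By Markov's inequality, this has probability at most $1/3$.

**Step 5: The output fails.** With probability at least $1-\frac1{12}-\frac1{12}-\frac13=\frac12$, every checkpoint of the actual player has the form (8). Any mixture $\mu$ of these puts weight at least $1/M$ on some stage $l$. The tables $S^j$ and $\zeta$ sum to zero on every dataset, so

$$L_{i_l}(\mu)\ge\tfrac12-2\epsilon+\frac\rho M=v+2\epsilon .\qquad∎$$

### A.5 Additional Results

The main theorem of Corrado et al. (2025) does not hold for the sampler analyzed in its proof. That sampler gives weight $1/2$ to the uniform distribution, so $\alpha_{t,i}\ge1/(2k)$.

To see the problem, take $k=2$, $\Theta=[0,1]$, $L_1(\theta)=(4+\theta)/5$ and $L_2(\theta)=4(1-\theta)/5$. The minimax value is $4/5$. The conditional expected regret against $\theta=1$ in round $t$ is

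$$(1-\theta_t)\bigl(\alpha_{t,2}-\tfrac15\bigr)\ge\frac{1-\theta_t}{20}.$$

Every player that is $C$-low-regret on tasks therefore has $\mathbb E\frac1T\sum_tL_1(\theta_t)\ge1-4C/\sqrt T$, which tends to 1.

Replacing that sampler by a suitably tuned EXP3.P gives a valid bound of $O((C^2+k\log(k/\delta))/\epsilon^2)$ rounds, each of cost $n$. None of our proofs relies on the stated theorem.
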